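\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\sprod}[1]{\left\langle #1\right\rangle}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calX}{\mathcal{X}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\ran}{ran}

\title{The Curse of Dimensionality in Atomic Norm Recovery of Analog Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
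\maketitle

\begin{abstract}
We determine the accuracy of atomic norm minimization for sparse bandlimited signals in $d$ variables when no separation is assumed. The signals are trigonometric polynomials whose $N$ frequencies fill a cube. They are sums of $s\ge4$ kernel functions at arbitrary points, with coefficients of $\ell_1$-norm at most one. For $m\le c_dN$ Gaussian or uniformly random Fourier measurements, the worst-case error in the Hilbert space norm is, with probability at least $0.9$,
\[
m^{-1/2}\min\{1,\,s\,m^{-1/d}\}
\]
up to a power of $\log N$. Hence sparsity improves the worst-case error only once there are about $s^d$ measurements, whereas about $s$ suffice for well-separated signals. In super-resolution radar with a Gaussian probe of large length $L$, the method breaks down for a scene of $O(\sqrt L)$ targets. If the frequencies fill a sufficiently large ball, then for every choice of $m$ linear measurements it breaks down for some signal with $O(m^{1/(d-1)})$ terms. The upper bounds follow from an analog version of the decomposability of the $\ell_1$-norm, which we prove with analytic cutoff functions.
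\end{abstract}

\section{Introduction}

Compressed sensing promises that the cost of acquiring a signal is proportional, up to logarithms, to the number of its components. For vectors that are sparse in an orthonormal basis, $\ell_1$-minimization keeps this promise \cite{FR}. In radar, imaging and spectral estimation, the components are indexed by continuous parameters, and the standard replacement for the $\ell_1$-norm is the atomic norm \cite{CRPW}. Bodmann, Flinth and Kutyniok \cite{BFK} proposed a general theory of this method in reproducing kernel Hilbert spaces, modeled on the discrete one. Their guarantees depend on a dual certificate, which in their applications is obtained by keeping the components far apart.

It is well known that exact recovery can fail when two components are close. One might hope that the damage is local, and that the signal is still approximated well at the usual cost. In two or more variables this hope is unfounded. As an illustration, put $s$ spikes with alternating signs and smoothly tapered amplitudes on the diagonal of the plane, and observe them through a square frequency band. The Fourier transform of this row is concentrated in parallel strips of relative width $1/s$. For a suitable spacing, the strips touch the band only at two corners, in a fraction $s^{-2}$ of its area. Yet the corner frequencies force the atomic norm to equal the full $\ell_1$-norm of the amplitudes. With far fewer than $s^2$ random measurements it is cheaper to explain the data in another way, and the minimizer discards the signal.

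\vspace*{0.15cm}

In this paper we show that configurations on a diagonal are the worst possible. This gives the error of atomic norm minimization as a function of the sparsity, the number of measurements and the dimension.

\subsection{Requirements for a Theory without Separation}

The discrete theory rests on an elementary inequality. If $f,h\in\C^N$ and $f$ has at most $s$ nonzero entries, then
\begin{equation}\label{eq:discrete}
\norm{f+h}_1\ge\norm f_1+\norm h_1-2\sqrt s\,\norm h_2 .
\end{equation}
A good measurement matrix has $\norm h_1>2\sqrt s\norm h_2$ for all nonzero $h$ in its kernel, and recovery follows. This argument uses nothing about where the nonzero entries are. An analog counterpart should meet four requirements.
\begin{itemize}
\item[(R1)] \emph{Arbitrary configurations.} No condition is placed on the positions or the phases of the components.
\item[(R2)] \emph{The atomic norm.} The decoder is atomic norm minimization itself.
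\item[(R3)] \emph{One condition on the measurement.} A single verifiable property covers all signals, with noise and approximate sparsity allowed.
\item[(R4)] \emph{Sharpness.} Upper and lower bounds match, up to logarithms, in every dimension.
\end{itemize}

\subsection{Related Work}

Exact recovery of separated spikes was proved by Cand\`es and Fernandez-Granda \cite{CFG}. It was extended to random samples in \cite{TBSR}, to random samples in two variables in \cite{CC}, to radar in \cite{HMS}, and to general kernels in \cite{PKP}. In these extensions the number of measurements is linear in $s$ up to logarithms. Separation also gives a nearly minimax rate for denoising in one variable \cite{TBR}. None of these results satisfies (R1), and neither do the applications in \cite{BFK}.

The bounds that we know to satisfy (R1)--(R3) are the so-called slow rates. The error is at most about $m^{-1/2}$ times the atomic norm of the signal \cite{Ver}, and there is a corresponding bound for denoising \cite{BTR}. These estimates ignore sparsity. For finite coherent dictionaries, \cite{MBKW} characterizes exact recovery by the width of a descent cone, and \cite{DHL} shows that the Lasso can be confined to the slow rate for some correlated designs. These works leave (R4) open for bandlimited signals.

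\vspace*{0.15cm}

Close spikes of opposite sign are not a minimal decomposition \cite{DP}. Condat \cite{Con} computed the minimal decomposition of two such spikes in one variable. It lives on a lattice, as does the classical interpolation formula of M.~Riesz (see \cite[Ch.~11]{Boas}). Benedetto and Li \cite{BL} showed that minimal decompositions in several variables can be confined to families of hyperplanes. Our lower bounds start from these phenomena.

Separation can be avoided by changing the decoder. Hankel matrix methods do so \cite{CQXY}, as do algorithms for learning Fourier-sparse signals \cite{CKPS,CCSW}. They give up (R2), and our lower bounds do not apply to them.

\vspace*{0.15cm}

We borrow three further ideas. Inequalities such as \eqref{eq:discrete} are known as decomposability \cite{NRWY}. Our condition on the measurement is a form of the robust width property of Cahill and Mixon \cite{CM}, which builds on \cite{KT}. Peak functions of the form $F/(1+F)$ with $\re F>0$ go back to Fatou \cite{Fat}.

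\subsection{Our Contribution}

Consider trigonometric polynomials in $d$ variables whose $N$ frequencies fill a cube, with unit-norm kernel functions $K_x$ and atomic norm $\norm\cdot_A$. For $f=\sum_ja_jK_{x_j}$ with arbitrary points $x_j$, every $h$ and every $\rho>0$, we prove
\[
\norm{f+h}_A\ge\norm f_A+\gamma\norm h_A-C\rho^{d/2}\norm h-\frac C\rho\Big(\sum_j\abs{a_j}^{1/2}\Big)^2 ,
\]
where $\gamma,C>0$ depend only on $d$ (Theorem \ref{th:decomp}). This replaces \eqref{eq:discrete}, and it gives a recovery guarantee satisfying (R1)--(R3) (Theorem \ref{th:recovery}). It was observed in \cite{BFK} that the usual $\ell_1$ error bound has no counterpart in the total variation norm. Theorem \ref{th:recovery} provides one in the atomic norm, with one additional term.

That term cannot be improved (Theorem \ref{th:lower} and Remark \ref{rem:sharp}). For Gaussian, random Fourier and random radar measurements we obtain the law stated in the abstract (Theorems \ref{th:law} and \ref{th:radar}), which settles (R4). For denoising with a regularization parameter that dominates the noise, we find the worst-case error up to constants (Theorem \ref{th:denoise}). Theorem \ref{th:breakdown} gives signals that are lost altogether, in the sense that the relative error is at least $1/2$. For a large ball of frequencies in dimension $d\ge3$, it shows that no design with a number of measurements linear in $s$ can prevent this.

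Our upper bounds are proved for cubes only. For cubes, we also leave open whether measurements concentrated near the boundary of the band can do better than isotropic ones.

\subsection{Outline}

Section \ref{sec:norms} introduces the spaces and proves the decomposability inequality. Section \ref{sec:rec} contains the recovery guarantee and the lower bounds. Section \ref{sec:appl} applies them to bandlimited functions and to radar. Throughout, $c$ and $C$ denote positive constants that depend only on $d$, unless stated otherwise, and may change from line to line. We write $X\asymp Y$ if $cY\le X\le CY$.

\section{Bandlimited Kernel Spaces and Atomic Norms}\label{sec:norms}

\subsection{The Signal Model}

Let $\calX=(\R/2\pi\Z)^d$, with Haar measure $dx$ of total mass one.

\begin{definition}
For a set $\Lambda\subset\Z^d$ with $N$ elements, let $\calH_\Lambda$ be the span of the functions $e^{i\xi\cdot x}$, $\xi\in\Lambda$, with inner product $\sprod{f,g}=N\int_\calX f\overline g\,dx$. Its kernel functions
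\[
K_x(x')=\frac1N\sum_{\xi\in\Lambda}e^{i\xi\cdot(x'-x)}
\]
have norm one and satisfy $f(x)=\sprod{f,K_x}$. The \emph{atomic norm} is
\[
\norm f_A=\min\Big\{\norm\mu_{TV}: f=\int_\calX K_x\,d\mu(x)\Big\},
\]
where $\mu$ ranges over the complex Borel measures on $\calX$.
\end{definition}

The dual of the atomic norm is the supremum norm \cite[Proposition 1]{BFK}. Since $\norm\psi_\infty\le\norm\psi\le\sqrt N\norm\psi_\infty$, we have
\begin{equation}\label{eq:dual}
\norm f_A=\max_{\psi\in\calH_\Lambda,\ \norm\psi_\infty\le1}\re\sprod{f,\psi},\qquad \norm f\le\norm f_A\le\sqrt N\norm f .
\end{equation}
Except in Theorem \ref{th:breakdown}(ii), we take $\Lambda=\{-n,\dots,n\}^d$ with $n\ge1$, and write $\calH=\calH_\Lambda$. Thus $N=(2n+1)^d$. We put $\norm a_p=(\sum_j\abs{a_j}^p)^{1/p}$ and
\[
\Sigma_s=\Big\{\sum_{j=1}^sa_jK_{x_j}: x_j\in\calX,\ \norm a_1\le1\Big\}.
\]
A vector with $s$ entries satisfies $\norm a_{1/2}\le s\norm a_1$.

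\subsection{Analytic Cutoffs}

The dual proof of \eqref{eq:discrete} tests $f+h$ against the vector that equals the sign of $f$ on the support of $f$, and the sign of $h$ elsewhere. To imitate it, we must join two bounded trigonometric polynomials without increasing the degree or the supremum norm. Multiplication by a cutoff function increases the degree, and projecting back increases the norm. We therefore multiply the two ends of the spectrum by an analytic function and by its conjugate, so that both ends move inward.

We begin with one variable. Write $z=e^{ix}$, and let $\calT_n$ be the space of functions $\psi(z)=\sum_{\abs k\le n}\psi_kz^k$ with the supremum norm on $\abs z=1$. Split $\psi=\psi_-+\psi_+$, where
\[
\psi_\pm(z)=\frac12\sum_{\abs k\le n}\Big(1\pm\frac kn\Big)\psi_kz^k .
\]
For $\beta\in\C$ we have $\beta\psi_-+\overline\beta\psi_+=(\re\beta)\psi-(\im\beta)n^{-1}\partial_x\psi$. The Bernstein--Szeg\H o inequality states that $\psi^2+n^{-2}(\partial_x\psi)^2\le\norm\psi_\infty^2$ for real-valued $\psi\in\calT_n$ \cite[\S11.4]{Boas}. Applying it to the real parts of unimodular multiples of $\psi$ gives, for all $\psi\in\calT_n$,
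\begin{equation}\label{eq:szego}
\abs{\beta\psi_-(z)+\overline\beta\psi_+(z)}\le\abs\beta\norm\psi_\infty,\qquad\abs z=1 .
\end{equation}

\begin{lemma}\label{lem:cutoff}
Let $\eta\ge1$ and $r=e^{\eta/n}$. For every $\varphi$ that is holomorphic near the disc $\abs z\le r$ there is a linear operator $T_\varphi:\calT_n\to\calT_n$, depending real-linearly on $\varphi$, such that
\[
\abs{T_\varphi\psi-\varphi\psi_--\overline\varphi\psi_+}\le\frac4\eta\,P[\abs{\re\varphi}]\,\norm\psi_\infty\qquad\text{on }\abs z=1 .
\]
Here $P$ denotes the Poisson integral from the circle of radius $r$.
\end{lemma}

\begin{proof}
Let $d\nu$ be the normalized arc length on $\abs\zeta=r$. The Schwarz formula can be written as
\[
\varphi(z)=-\overline{\varphi(0)}+\int\frac{2\zeta}{\zeta-z}\re\varphi(\zeta)\,d\nu(\zeta).
\]
We remove the pole of each integrand separately. Put
\[
q_\zeta(z)=\frac{\sum_{\abs k\le n}(\overline\zeta z)^k}{\sum_{\abs k\le n}r^{2k}},\qquad
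E\psi(z)=\int\frac{2\zeta}{\zeta-z}\,\psi_-(\zeta)q_\zeta(z)\re\varphi(\zeta)\,d\nu(\zeta).
\]
The function $\psi_--\psi_-(\zeta)q_\zeta$ lies in $\calT_n$ and vanishes at $\zeta$, so its quotient by $\zeta-z$ lies in $\calT_n$. Hence $\varphi\psi_--E\psi\in\calT_n$.

To estimate $E\psi$, let $\norm\psi_\infty\le1$. The polynomial $v(w)=\sum_k\psi_kw^{n-k}$ is bounded by one on the unit disc, and $v'(1/\zeta)=2n\zeta^{1-n}\psi_-(\zeta)$. The Schwarz--Pick inequality $\abs{v'(w)}\le(1-\abs w^2)^{-1}$ gives
\[
\abs{\psi_-(\zeta)}\le\frac{r^{n+1}}{2n(r^2-1)} .
\]
For $\abs z=1$, the numerator of $q_\zeta(z)$ has modulus at most $2r^{n+1}/\abs{\zeta-z}$. The denominator is at least $r^{2n+2}/(2(r^2-1))$, since $r^{4n}\ge2$. Therefore
\[
\abs{\frac{2\zeta}{\zeta-z}\psi_-(\zeta)q_\zeta(z)}\le\frac{4r}{n\abs{\zeta-z}^2}\le\frac2\eta\cdot\frac{r^2-1}{\abs{\zeta-z}^2},
\]
where we used $r-r^{-1}\ge2\eta/n$. The last fraction is the Poisson kernel, so $\abs{E\psi}\le(2/\eta)P[\abs{\re\varphi}]$.

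On the unit circle, $(\overline\psi)_-=\overline{\psi_+}$. The operator
\[
T_\varphi\psi=(\varphi\psi_--E\psi)+\overline{\big(\varphi\,(\overline\psi)_--E\overline\psi\big)}
\]
thus has all the stated properties.
\end{proof}

The important feature is that the error is proportional to $\re\varphi$ when $\re\varphi\ge0$. A cutoff $1-\varphi$ can then absorb its own error.

\subsection{Decomposability of the Atomic Norm}

\begin{theorem}\label{th:decomp}
Let $\gamma=(8d\,3^d)^{-1}$. For every finite sum $f=\sum_ja_jK_{x_j}$, every $h\in\calH$ and every $\rho>0$,
\begin{equation}\label{eq:decomp}
\norm{f+h}_A\ge\norm f_A+\gamma\norm h_A-C\rho^{d/2}\norm h-C\,\frac{\norm a_{1/2}}\rho .
\end{equation}
\end{theorem}

\begin{proof}
We may assume that the sum is nonempty and that all $a_j\ne0$. Put $\kappa=2\gamma$, $\delta=2\kappa^2\le1/4$, $\eta=4/\delta$ and $r=e^{\eta/n}$. The error constant in Lemma \ref{lem:cutoff} is then $\delta$. Let
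\[
R_j=\rho\,\abs{a_j}^{1/2}\Big/\sum_l\abs{a_l}^{1/2},\qquad\text{so that}\qquad\sum_jR_j=\rho,\quad\sum_j\frac{\abs{a_j}}{R_j}=\frac{\norm a_{1/2}}\rho .
\]

\emph{Step 1: a peak function for each coordinate.} Fix a coordinate, and let $z_j$ be that coordinate of $x_j$, regarded as a point of the unit circle. For $\abs z<r^2$ define
\[
F(z)=\sum_j\frac{R_j}n\cdot\frac{r^2z_j+z}{r^2z_j-z},\qquad\varphi=\frac1{1+F},\qquad\chi=1-\varphi .
\]
Each term of $F$ has positive real part. Consequently
\begin{equation}\label{eq:horo}
\abs\varphi^2\le\re\varphi,\qquad\abs\chi^2\le\re\chi=1-\re\varphi .
\end{equation}
Moreover, $\re F(z_j)\ge(R_j/n)\coth(\eta/n)\ge R_j/\eta$ and $F(0)=\rho/n$. With the mean value property, we obtain
\begin{equation}\label{eq:peak}
\abs{\varphi(z_j)}\le\frac\eta{R_j},\qquad\frac1{2\pi}\int_0^{2\pi}\abs{\chi(e^{ix})}^2dx\le\chi(0)\le\frac\rho n .
\end{equation}

\emph{Step 2: four operators on $\calT_n$.} Set
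\[
A=\id-T_\varphi,\qquad B=\id-T_{\varphi^2},\qquad A'=T_\chi,\qquad B'=T_{1-\varphi^2}.
\]
By \eqref{eq:horo}, the functions $\varphi$, $\chi$ and $1-\varphi^2$ have nonnegative real parts, and $P[\abs{\re\varphi^2}]\le\re\varphi$. Also $\abs\chi\le1-\frac12\re\varphi$ and $\abs{1-\varphi^2}\le2\abs\chi$. For $\norm\psi_\infty\le1$, Lemma \ref{lem:cutoff} and \eqref{eq:szego} therefore give, on the unit circle,
\begin{equation}\label{eq:four}
\begin{gathered}
\abs{A\psi}\le\abs\chi+\delta\re\varphi\le1-\tfrac14\re\varphi,\\
\abs{\psi-A\psi}\le2\abs\varphi,\qquad\abs{\psi-B\psi}\le2\re\varphi,\\
\abs{A'\psi}\le2\abs\chi,\qquad\abs{B'\psi}\le3\abs\chi .
\end{gathered}
\end{equation}
All four operators have norm at most $3$. By linearity in $\varphi$, we have $A-A'=B-B'=\id-T_1$, and this operator has norm at most $\delta$.

\emph{Step 3: the test function.} Denote the objects belonging to the $i$-th coordinate by $\varphi_i,\chi_i,A_i,\dots$, and regard $\varphi_i,\chi_i$ as functions on $\calX$. Let $\mathbf A=A_1\otimes\dots\otimes A_d$, and define $\mathbf B,\mathbf A',\mathbf B'$ in the same way. These operators act on $\calH$. Pointwise bounds such as \eqref{eq:four} multiply under tensor products, as one sees by treating one variable at a time.

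By \eqref{eq:dual}, choose $\psi,g\in\calH$ with supremum norm at most one such that $\re\sprod{f,\psi}=\norm f_A$ and $\re\sprod{h,g}=\norm h_A$. Define
\[
\Psi=\mathbf A\psi+\kappa(g-\mathbf Bg)\in\calH .
\]
Let $\phi=\max_i\re\varphi_i$. Then $\abs{\mathbf A\psi}\le1-\phi/4$. Replacing the factors of $\mathbf B$ by the identity one at a time gives $\kappa\abs{g-\mathbf Bg}\le2\kappa d\,3^{d-1}\phi\le\phi/4$. The same telescoping applies to $\mathbf A$, whose factors are contractions. Hence
\begin{equation}\label{eq:Psi}
\norm\Psi_\infty\le1,\qquad\abs{\Psi(x_j)-\psi(x_j)}\le3\sum_i\abs{\varphi_i(x_j)}\le\frac{3d\eta}{R_j}.
\end{equation}
Next, write $\Psi=\kappa g+u+v$ with
\[
u=\mathbf A'\psi-\kappa\mathbf B'g,\qquad v=(\mathbf A-\mathbf A')\psi-\kappa(\mathbf B-\mathbf B')g .
\]
Both functions belong to $\calH$. Telescoping gives $\norm v_\infty\le2d\,3^{d-1}\delta\le\kappa/2$. By \eqref{eq:four}, $\abs u\le3^d\prod_i\abs{\chi_i}$, so \eqref{eq:peak} yields
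\[
\norm u^2\le9^dN(\rho/n)^d\le(27\rho)^d .
\]

\emph{Step 4: conclusion.} By \eqref{eq:dual} and \eqref{eq:Psi},
\begin{align*}
\norm{f+h}_A&\ge\re\sprod{f,\psi}+\re\sprod{f,\Psi-\psi}+\re\sprod{h,\kappa g+u+v}\\
&\ge\norm f_A-3d\eta\,\frac{\norm a_{1/2}}\rho+\kappa\norm h_A-(27\rho)^{d/2}\norm h-\frac\kappa2\norm h_A .
\end{align*}
This is \eqref{eq:decomp}.
\end{proof}

The product cutoff may look wasteful, since it is large near all $s^d$ points obtained by mixing the coordinates of $s$ spikes. The next section shows that in the worst case nothing is lost.

\section{Recovery by Atomic Norm Minimization}\label{sec:rec}

Let $M:\calH\to\C^m$ be linear, and suppose that we observe $b$ with $\norm{b-Mf}_2\le\epsilon$. We study the program
\begin{equation}
\min\norm g_A\quad\text{subject to}\quad\norm{Mg-b}_2\le\epsilon.\tag{$\calP_A^\epsilon$}
\end{equation}
When $\epsilon=0$ and $b=Mf$, we call it $(\calP_A)$ for $f$.

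\subsection{The Recovery Guarantee}

\begin{definition}
The map $M$ has the \emph{width property} of order $S>0$ with constant $\tau\ge0$ if
\[
\norm h\le\tau\norm{Mh}_2+S^{-1/2}\norm h_A\qquad\text{for all }h\in\calH .
\]
\end{definition}

The measurements in Section \ref{sec:appl} have this property with $S$ equal to $m$ up to logarithms. By \eqref{eq:dual}, every map has it for $S\le1$.

\begin{theorem}\label{th:recovery}
Let $M$ have the width property of order $S$ with constant $\tau$. Let $f=\sum_ja_jK_{x_j}+f_c$, where the finite sum and $f_c\in\calH$ are arbitrary. Then every solution $f_*$ of $(\calP_A^\epsilon)$ satisfies
\[
\norm{f_*-f}+\frac{\norm{f_*-f}_A}{\sqrt S}\le C\Big(\tau\epsilon+\frac{\norm{f_c}_A}{\sqrt S}+\frac{\norm a_{1/2}}{S^{1/2+1/d}}\Big).
\]
\end{theorem}

\begin{proof}
Let $h=f_*-f$ and $f_0=f-f_c$. Since $f$ is feasible, $\norm{f+h}_A\le\norm f_A$, and so $\norm{f_0+h}_A\le\norm{f_0}_A+2\norm{f_c}_A$. Apply \eqref{eq:decomp} to $f_0$, choosing $\rho\asymp S^{1/d}$ so that the coefficient of $\norm h$ equals $\gamma\sqrt S/2$. This gives
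\[
\gamma\norm h_A\le\frac\gamma2\sqrt S\norm h+2\norm{f_c}_A+C\norm a_{1/2}S^{-1/d}.
\]
The width property gives $\sqrt S\norm h\le2\sqrt S\tau\epsilon+\norm h_A$. Inserting this above bounds $\norm h_A$, and using it once more bounds $\norm h$.
\end{proof}

For $f\in\Sigma_s$ we may take $f_c=0$ or $f_c=f$. Without noise, this yields
\begin{equation}\label{eq:upper}
\norm{f_*-f}\le CS^{-1/2}\min\{1,\,sS^{-1/d}\}.
\end{equation}

\subsection{Sharpness of the Guarantee}

The extremal signals lie on the diagonal. Put
\[
x(t)=\frac{\pi t}{nd}(1,\dots,1),\qquad\sigma(\xi)=\frac{\xi_1+\dots+\xi_d}{nd}\in[-1,1],
\]
so that $\xi\cdot x(t)=\pi\sigma(\xi)t$. We construct a sparse signal $f_k$ and a function $G_y$ whose spectrum is concentrated at two corners of the cube. Every approximate dual certificate for $f_k$ will have to correlate with $G_y$.

\begin{lemma}\label{lem:extremal}
There are $f_k\in\Sigma_{4k}$ for integers $k\ge1$, and $G_y\in\calH$ for $0<y\le n$, with the following properties.
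\begin{itemize}
\item[(i)] $\norm{G_y}_A\le1$ and $\norm{G_y}^2\le2(d/y)^d$.
\item[(ii)] If $8k\le y\le n$, $\Psi\in\calH$ and $\norm\Psi_\infty\le1$, then
\[
\re\sprod{G_y,\Psi}\ge\frac45-\frac{15y}k\big(\norm{f_k}_A-\re\sprod{f_k,\Psi}\big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
In this proof $j$ runs through $\frac12,\frac32,\frac52,\dots$. The functions $\sigma\mapsto\sin(\pi\sigma j)$ form an orthonormal basis of the odd functions in $L^2[-1,1]$. Computing coefficients gives, for $z\in\C\setminus(\Z+\frac12)$, the uniformly convergent expansion
\begin{equation}\label{eq:riesz}
\sin(\pi\sigma z)=\frac{2z\cos\pi z}\pi\sum_j\frac{\sin(\pi j)\sin(\pi\sigma j)}{j^2-z^2},\qquad\abs\sigma\le1 .
\end{equation}
Define
\[
\Delta_z(x)=-\frac{2i}N\sum_{\xi\in\Lambda}\sin(\pi\sigma(\xi)z)\,e^{i\xi\cdot x},\qquad V_j=\sin(\pi j)\Delta_j .
\]
For real $t$ we have $\Delta_t=K_{x(t)}-K_{x(-t)}$, so $\norm{V_j}_A\le2$. By \eqref{eq:riesz},
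\begin{equation}\label{eq:dipole}
\Delta_z=\frac{2z\cos\pi z}\pi\sum_j\frac{V_j}{j^2-z^2}.
\end{equation}

\emph{The function $G_y$.} Set
\[
G_y=\frac{\Delta_{iy}}{2i\cosh\pi y}=\frac y\pi\sum_j\frac{V_j}{j^2+y^2}.
\]
Formula \eqref{eq:riesz} with $\sigma=1$ gives $\frac{2y}\pi\sum_j(j^2+y^2)^{-1}=\tanh\pi y$, so $\norm{G_y}_A\le1$. Summing geometric series from the two corners $\pm(n,\dots,n)$ gives
\[
\norm{G_y}^2=\frac1N\sum_\xi\frac{\sinh^2(\pi\sigma(\xi)y)}{\cosh^2\pi y}\le\frac1N\sum_\xi e^{-2\pi y(1-\abs{\sigma(\xi)})}\le\frac2N\Big(1+\frac{nd}{2\pi y}\Big)^d .
\]
For $y\le n$ this proves (i).

\emph{The signal $f_k$.} Let $t_l=l+\frac14$ for $0\le l<k$. By \eqref{eq:dipole},
\[
\frac1k\sum_l(-1)^l\Delta_{t_l}=\sum_j\omega_jV_j,\qquad\omega_j=\frac{\sqrt2}{\pi k}\sum_l\frac{t_l}{j^2-t_l^2}.
\]
The mean of the $t_l$ is at least $k/4$, so
\begin{equation}\label{eq:tail}
\omega_j\ge\frac k{9j^2}\qquad\text{for }j>k .
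\end{equation}
Up to signs, the $\omega_j$ are the coefficients of $k^{-1}\sum_l(-1)^l\sin(\pi\sigma t_l)$ in the orthonormal basis above. The exponentials $e^{i\pi\sigma t_l}$ are orthogonal on $[-1,1]$, so $\sum_j\omega_j^2\le2/k$. It follows that $\sum_{j<k}\abs{\omega_j}\le\sqrt2$. Define
\[
f_k=\frac15\Big(\frac1k\sum_l(-1)^l\Delta_{t_l}-\sum_{j<k}\omega_jV_j\Big)=\frac15\sum_{j>k}\omega_jV_j .
\]
The first expression has $4k$ terms, with coefficients of $\ell_1$-norm at most $(2+2\sqrt2)/5<1$. Thus $f_k\in\Sigma_{4k}$. The function $\Psi_0(x)=\sin(n(x_1+\dots+x_d))$ satisfies $\sprod{V_j,\Psi_0}=2$ for all $j$. The second expression therefore shows that $\norm{f_k}_A=\frac25\sum_{j>k}\omega_j$.

\emph{Proof of (ii).} Let $D_j=2-\re\sprod{V_j,\Psi}\in[0,4]$. By \eqref{eq:tail},
\[
D:=\norm{f_k}_A-\re\sprod{f_k,\Psi}=\frac15\sum_{j>k}\omega_jD_j\ge\frac k{45}\sum_{j>k}\frac{D_j}{j^2}.
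\]
Consequently,
\[
\re\sprod{G_y,\Psi}=\tanh\pi y-\frac y\pi\sum_j\frac{D_j}{j^2+y^2}\ge\tanh\pi y-\frac{4k}{\pi y}-\frac{45y}{\pi k}D .
\]
For $y\ge8k$, the first two terms add up to more than $4/5$.
\end{proof}

For $8k\le n$, the spikes of $f_k$ are at least $\pi/(4nd)$ apart in every coordinate. They are thus separated by a fixed fraction of the Rayleigh length.

\begin{definition}
Let $\Pi$ denote the orthogonal projection onto $(\ker M)^\perp$. A random map $M:\calH\to\C^m$ is \emph{isotropic} if $\E\,\Pi\le\frac mN\id$.
\end{definition}

\begin{theorem}\label{th:lower}
Let $M$ be isotropic and $1\le m\le cN$. With probability at least $0.99$, the following holds for all integers $1\le k\le m^{1/d}$. Every solution $f_*$ of $(\calP_A)$ for $f_k$ satisfies
\[
\norm{f_*-f_k}_A\ge c\,k\,m^{-1/d},\qquad\norm{f_*-f_k}\ge c\,k\,m^{-1/2-1/d}.
\]
\end{theorem}

\begin{proof}
Let $y=800d\,m^{1/d}$. Then $8k\le y\le n$, provided $m/N$ is small enough. By Lemma \ref{lem:extremal}(i), $\E\,N\norm{\Pi G_y}^2\le1/400$. Markov's inequality gives $\sqrt N\norm{\Pi G_y}\le1/2$ with probability at least $0.99$. Assume that this event occurs.

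The optimal value of $(\calP_A)$ is the norm of $f_k$ in the quotient of $(\calH,\norm\cdot_A)$ by $\ker M$. By duality, there is $\Psi\in\ran\Pi$ with $\norm\Psi_\infty\le1$ and $\re\sprod{f_k,\Psi}=\norm{f_*}_A$. Since $\norm\Psi\le\sqrt N$, we have $\abs{\sprod{G_y,\Psi}}\le1/2$. Lemma \ref{lem:extremal}(ii) now gives
\[
\norm{f_k}_A-\norm{f_*}_A\ge\frac k{50y},
\]
which implies the first claim. By \eqref{eq:decomp}, the left side is at most $C\rho^{d/2}\norm{f_*-f_k}+4Ck/\rho$. The choice $\rho=400Cy$ yields $\norm{f_*-f_k}\ge cky^{-1-d/2}$, which is the second claim.
\end{proof}

\subsection{Denoising}

The same tools apply when all of $f+w$ is observed, where $w\in\calH$ is noise. Atomic norm soft thresholding \cite{BTR} returns the minimizer $f_*$ of
\begin{equation}
\tfrac12\norm{f+w-g}^2+\lambda\norm g_A.\tag{$\calP_\lambda$}
\end{equation}

\begin{theorem}\label{th:denoise}
Let $\lambda>0$ and $\norm w_\infty\le\gamma\lambda$, with $\gamma$ as in Theorem \ref{th:decomp}. For every $f\in\Sigma_s$,
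\[
\norm{f_*-f}^2\le C\lambda\min\big\{1,(s^d\lambda)^{1/(d+1)}\big\}.
\]
If $s\ge4$ and $n^{-d}\le\lambda\le c$, there is $f\in\Sigma_s$ for which the reverse inequality holds for all such $w$, with $c$ in place of $C$.
\end{theorem}

\begin{proof}
Let $h=f_*-f$ and $\Psi=(w-h)/\lambda$. The optimality conditions are $\norm\Psi_\infty\le1$ and $\re\sprod{f_*,\Psi}=\norm{f_*}_A$. Put $D=\norm f_A-\re\sprod{f,\Psi}\ge0$. Since $\re\sprod{h,\Psi}\le\gamma\norm h_A-\norm h^2/\lambda$, we have
\[
D+\frac{\norm h^2}\lambda\le\norm f_A-\norm{f+h}_A+\gamma\norm h_A .
\]
The right side is at most $2\norm f_A\le2$. By \eqref{eq:decomp}, it is also at most $\norm h^2/(2\lambda)+C(\lambda\rho^d+s/\rho)$. Thus
\begin{equation}\label{eq:both}
D+\frac{\norm h^2}{2\lambda}\le C\Big(\lambda\rho^d+\frac s\rho\Big).
\end{equation}
The choice $\rho=(s/\lambda)^{1/(d+1)}$ completes the upper bound.

For the lower bound take $f=f_k$ and $\rho=(k/\lambda)^{1/(d+1)}$. Then \eqref{eq:both}, with $4k$ in place of $s$, gives $D\le C_1k/\rho$ for some $C_1=C_1(d)\ge1$. Let $y=\rho/(75C_1)$, and suppose that $8k\le y\le n$. Lemma \ref{lem:extremal} gives $\re\sprod{G_y,\Psi}\ge3/5$ and $\abs{\sprod{G_y,w}}\le\gamma\lambda\le\lambda/10$. Hence $\abs{\sprod{G_y,h}}\ge\lambda/2$, and
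\begin{equation}\label{eq:proxlower}
\norm h^2\ge c\lambda^2\rho^d=c\lambda(k^d\lambda)^{1/(d+1)}.
\end{equation}
Choose $k$ as the largest integer with $4k\le s$ and $k^d\lambda\le(600C_1)^{-d-1}$. Then $k\ge1$ when $\lambda$ is small enough, and $y\ge8k$. Also $y\le\rho\le\lambda^{-1/d}\le n$. The claim follows from \eqref{eq:proxlower}.
\end{proof}

Suppose that each of the $N$ samples $\sum_ja_je^{-i\xi\cdot x_j}$ carries independent standard Gaussian noise. Then the natural choice is $\lambda\asymp(N^{-1}\log N)^{1/2}$. For fixed $s\ge4$ and large $N$, the worst-case squared error has order
\[
(N^{-1}\log N)^{(d+2)/(2d+2)}
\]
on the event $\norm w_\infty\le\gamma\lambda$. The exponent is $3/4$ for $d=1$ and $2/3$ for $d=2$. It lies strictly between the slow exponent $1/2$ of \cite{BTR} and the exponent $1$ proved in \cite{TBR} for separated spikes in one variable.

\begin{remark}\label{rem:sharp}
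In terms of $S$, the bound \eqref{eq:upper} is sharp without any logarithmic loss. Let $600C_1k\le\rho\le n$, and take $f=f_k$, $w=0$ and $\lambda=k\rho^{-d-1}$ in the last proof. By \eqref{eq:both} and \eqref{eq:proxlower}, $S:=\norm\Psi^2\asymp\rho^d$. Let $M$ be the orthogonal projection onto $\Psi^\perp$. It has the width property of order $S$ with $\tau=1$, because $\abs{\sprod{g,\Psi}}\le\norm g_A$. The feasible points are $f_k-t\Psi$, $t\in\C$, and testing against $\Psi$ gives
\[
\norm{f_k-t\Psi}_A\ge\norm{f_k-\lambda\Psi}_A+(\lambda-\re t)S .
\]
Every solution of $(\calP_A)$ therefore has $\re t\ge\lambda$, and its error is at least $\lambda\sqrt S\asymp kS^{-1/2-1/d}$.
\end{remark}

\subsection{Breakdown of Recovery}

So far the error has been compared with the size of the coefficients. We now compare it with the signal itself. Part (i) below is the example from the introduction. Part (ii) applies to all measurement maps, but it gives no control on the coefficients.

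\begin{theorem}\label{th:breakdown}
\begin{itemize}
\item[(i)] Let $\Lambda=\{-n,\dots,n\}^d$ and $1\le m\le cN$. There is a signal $f=\sum_la_lK_{x(l)}$, with at most $Cm^{1/d}$ consecutive integers $l$ and with $\norm f_A=\norm a_1=1$, that has the following property. If $M$ is isotropic, then with probability at least $0.99$ every solution of $(\calP_A)$ satisfies $\norm{f_*-f}\ge\frac12\norm f$.
\item[(ii)] Let $d\ge2$, $m\ge1$, and $\Lambda=\{\xi\in\Z^d:\abs\xi\le n\}$ with $n\ge Cm^{2/(d-1)}$. For every linear map $M:\calH_\Lambda\to\C^m$ there is a nonzero combination $f$ of at most $Cm^{1/(d-1)}$ kernel functions such that every solution of $(\calP_A)$ satisfies $\norm{f_*-f}\ge\frac12\norm f$.
\end{itemize}
\end{theorem}

\begin{proof}
Both signals have the form $f(x)=N^{-1}\sum_\xi W(\xi)e^{i\xi\cdot(x-x_0)}$ with $W\ge0$. Then $\norm f^2=N^{-1}\sum W^2$ and $\norm f_\infty=N^{-1}\sum W$. Since $\Pi f$ is feasible, \eqref{eq:dual} gives $\norm{f_*}_A\le\sqrt N\norm{\Pi f}$. From $\norm{f-f_*}\norm f\ge\norm f^2-\norm{f_*}_A\norm f_\infty$ we obtain
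\begin{equation}\label{eq:relative}
\frac{\norm{f-f_*}}{\norm f}\ge1-\sqrt N\norm{\Pi f}\,\frac{\sum W}{\sum W^2}.
\end{equation}
We build $W$ from the Jackson kernel
\[
J(\alpha)=\Big(\frac{\sin(k\alpha/2)}{k\sin(\alpha/2)}\Big)^{2d+2}=\sum_{\abs l\le(d+1)(k-1)}J_le^{il\alpha}.
\]
Its coefficients are nonnegative and add up to one. We have $J(\alpha)\ge c$ for $\abs\alpha\le1/k$, and $J(\alpha)\le\min\{1,\pi/(k\abs\alpha)\}^{2d+2}$ for $\abs\alpha\le\pi$.

(i) Let $k\le n/2$ and $f=\sum_l(-1)^lJ_lK_{x(l)}$. Then $W(\xi)=J(\pi(1-\abs{\sigma(\xi)}))$. As $W(n,\dots,n)=1$, we have $\norm f_A=1$. For $0\le t\le1$, the number of $\xi\in\Lambda$ with $1-\abs{\sigma(\xi)}\le t$ is comparable to $(1+nt)^d$. Summing over dyadic values of $t$ gives
\[
\sum W\asymp\sum W^2\asymp Nk^{-d}.
\]
Isotropy implies $\E\,N\norm{\Pi f}^2\le m\norm f^2\le Cmk^{-d}$. Take $k=\lceil Cm^{1/d}\rceil$ with $C$ large, which is admissible when $m/N$ is small. Markov's inequality and \eqref{eq:relative} finish the proof.

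(ii) For a unit vector $\theta\in\R^d$, put $u=\pi\,\xi\cdot\theta/(2n)\in[-\pi/2,\pi/2]$. Define $\alpha\in[0,\pi]$ by $\cos\alpha=1-2\cos u$, and let $W(\xi)=J(\alpha)$. Since $J$ is a polynomial in $\cos\alpha$, the function $W$ is a trigonometric polynomial in $u$ of degree less than $(d+1)k$. Thus $f$ is a combination of at most $2(d+1)k$ kernel functions, located at points $x_0+\pi l\theta/(2n)$.

We have $\alpha^2\asymp1-\abs{\xi\cdot\theta}/n$. For $C/n\le t\le1$, the number of $\xi\in\Lambda$ with $1-\abs{\xi\cdot\theta}/n\le t$ is comparable to $Nt^{(d+1)/2}$. Indeed, these are the lattice points in two spherical caps with volume of this order, and each cap is convex and contains a ball of radius $nt/2$. For $n\ge Ck^2$, dyadic summation gives
\[
\sum W\asymp\sum W^2\asymp Nk^{-d-1},
\]
uniformly in $\theta$.

Now choose $\theta$ and $x_0$ independently and uniformly at random. For each $\xi\in\Lambda$, the probability that $1-\abs{\xi\cdot\theta}/n\le t$ is at most $Ct^{(d-1)/2}$. Hence $\E\,W(\xi)^2\le Ck^{1-d}$. Let $e_\xi=N^{-1/2}e^{i\xi\cdot x}$, which is an orthonormal basis of $\calH_\Lambda$. Averaging over $x_0$ removes the cross terms, so
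\[
\E\,N\norm{\Pi f}^2=\sum_\xi\E\,W(\xi)^2\,\norm{\Pi e_\xi}^2\le Cmk^{1-d}.
\]
Take $k=\lceil Cm^{1/(d-1)}\rceil$ with $C$ large. For some $\theta$ and $x_0$, the right side of \eqref{eq:relative} is then at least $1/2$.
\end{proof}

\begin{remark}
These failures are due to the decoder. Differences of $s$-term signals lie in a complex algebraic cone of dimension at most $2(d+1)s$. A generic map with $2(d+1)s$ measurements therefore distinguishes all $s$-term signals.
\end{remark}

\section{Applications}\label{sec:appl}

We return to the cube and verify our two conditions for concrete measurements. For a class $\mathcal B\subset\calH$, define the worst-case error
\[
\calE(\mathcal B)=\sup\big\{\norm{f_*-f}: f\in\mathcal B,\ f_*\text{ solves }(\calP_A)\text{ for }f\big\}.
\]
Let $\Gamma\subset\calX$ be the grid with spacing $2\pi/(2n+1)$. The functions $K_x$, $x\in\Gamma$, form an orthonormal basis of $\calH$. As usual, $\delta_t$ denotes the restricted isometry constant of order $t$ \cite[Ch.~6]{FR}.

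\begin{lemma}\label{lem:rip}
If the matrix of $M$ in this basis satisfies $\delta_{2t}\le1/2$, then $M$ has the width property of order $S=ct(\log N)^{-2d}$ with $\tau=C$.
\end{lemma}

\begin{proof}
Let $v=(h(x))_{x\in\Gamma}$, and let $T$ index its $t$ largest entries. By \cite[Theorem 6.13]{FR}, the hypothesis implies $\norm{v_T}_2\le t^{-1/2}\norm v_1+C\norm{Mh}_2$. Also $\norm{v_{T^c}}_2\le t^{-1/2}\norm v_1$ and $\norm v_2=\norm h$. Finally, $\sum_{x\in\Gamma}\abs{K_{x'}(x)}\le C(\log N)^d$ for every $x'\in\calX$, by the usual estimate for the Dirichlet kernel. Hence $\norm v_1\le C(\log N)^d\norm h_A$.
\end{proof}

\subsection{Random Measurements of Bandlimited Functions}

We consider two ensembles.
\begin{itemize}
\item \emph{Gaussian measurements.} The matrix of $M$ in the grid basis has independent $\mathcal N(0,1/m)$ entries.
\item \emph{Random Fourier measurements.} Here $MK_x=m^{-1/2}(e^{-i\xi_l\cdot x})_{l=1}^m$, where the $\xi_l$ are independent and uniformly distributed in $\Lambda$.
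\end{itemize}
For $0<p\le1$, let $\mathcal B_p$ be the set of finite sums $\sum_ja_jK_{x_j}$ with $\norm a_p\le1$.

\begin{theorem}\label{th:law}
Let $M$ be drawn from either ensemble, with $1\le m\le cN$, and put $\ell=(\log N)^{(d+2)^2/d}$. With probability at least $0.9$, we have for all $s\ge4$ and all $0<p\le1$
\begin{align}
c&\le\frac{\calE(\Sigma_s)}{m^{-1/2}\min\{1,\,s\,m^{-1/d}\}}\le C\ell,\label{eq:law}\\
c_p&\le\frac{\calE(\mathcal B_p)}{m^{-1/2-\min\{1/p-1,\,1\}/d}}\le C\ell,\label{eq:lp}
\end{align}
where $c_p>0$ depends only on $p$ and $d$.
\end{theorem}

\begin{proof}
Both ensembles are isotropic. In the Gaussian case, $\E\,\Pi$ commutes with all signed permutations of the basis and has trace at most $m$. In the Fourier case, $\Pi$ is the projection onto the selected exponentials, and each is selected with probability at most $m/N$.

For both ensembles, $\delta_{2t}\le1/2$ holds with probability at least $0.99$ once $m\ge Ct\log^4N$ \cite[Theorems 9.2 and 12.32]{FR}. By Lemma \ref{lem:rip}, $M$ then has the width property of order $S=\max\{1,cm(\log N)^{-2d-4}\}$.

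The upper bound in \eqref{eq:law} is now \eqref{eq:upper}. The lower bound is Theorem \ref{th:lower} with $k=\lfloor\min\{s/4,m^{1/d}\}\rfloor$.

For \eqref{eq:lp}, let first $p\ge1/2$. Keep the $q=\lceil S^{1/d}\rceil$ largest coefficients of $f\in\mathcal B_p$, and put the other terms into $f_c$. The retained coefficients satisfy $\norm a_{1/2}\le q^{2-1/p}$ by H\"older's inequality. The others are at most $q^{-1/p}$ in modulus, so $\norm{f_c}_A\le q^{1-1/p}$. Theorem \ref{th:recovery} gives the upper bound. For $p<1/2$ use $\mathcal B_p\subset\mathcal B_{1/2}$. For the lower bound, note that $(4k)^{1-1/p}f_k\in\mathcal B_p$. Apply Theorem \ref{th:lower} with $k=\lfloor m^{1/d}\rfloor$ if $p\ge1/2$, and with $k=1$ otherwise.
\end{proof}

\begin{remark}
In the discrete theory, the error on an $\ell_p$-ball is $m^{1/2-1/p}$ up to logarithms \cite[Ch.~10]{FR}. By \eqref{eq:lp}, atomic norm minimization attains this exponent for $p<1$ exactly when $d=1$ and $p\ge1/2$.
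\end{remark}

\subsection{Radar Measurements with a Random Probe}

Let $d=2$ and $L=2n+1$, so that $N=L^2$. In the model of Heckel, Morgenshtern and Soltanolkotabi \cite{HMS}, the probe $v\in\R^{\Z_L}$ has independent $\mathcal N(0,1/L)$ entries. A target with delay-Doppler parameter $x\in\calX$ and reflectivity $a$ returns the echo $aMK_x\in\C^L$, where
\[
Mf=\sum_{k,l\in\Z_L}f\Big(\frac{2\pi k}L,\frac{2\pi l}L\Big)U_{k,l}v,\qquad(U_{k,l}v)_q=e^{2\pi ilq/L}v_{q-k}.
\]
They prove that $(\calP_A)$ recovers up to about $L/\log^3L$ targets exactly, provided the signs are random and the targets are separated by $2.38/n$ of a period. Without these assumptions, the critical number of targets drops to about $\sqrt L$.

\begin{theorem}\label{th:radar}
Let $L$ be sufficiently large. With probability at least $0.9$, both of the following statements hold.
\begin{itemize}
\item[(i)] For all $s\ge4$,
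\[
c\le\frac{\calE(\Sigma_s)}{L^{-1/2}\min\{1,\,s/\sqrt L\}}\le C\log^8L .
\]
\item[(ii)] For a fixed scene $f\neq0$ of at most $C\sqrt L$ targets, spaced by $1/(4n)$ of a period in both delay and Doppler shift, every solution of $(\calP_A)$ satisfies $\norm{f_*-f}\ge\frac12\norm f$.
\end{itemize}
\end{theorem}

\begin{proof}
The matrices $L^{-1/2}U_{k,l}$ form an orthonormal basis for the trace inner product. Hence $MM^*=L\norm v_2^2\id$ and $\Pi=M^*M/(L\norm v_2^2)$. The vector $v/\norm v_2$ has covariance $\id/L$, so the same orthogonality gives $\E\,\Pi=\id/L$. Thus $M$ is isotropic with $m=L$, and $m\le cN$ for large $L$.

The matrix of $M$ in the grid basis is the Gabor synthesis matrix of $v$. Krahmer, Mendelson and Rauhut \cite[Section 5]{KMR} proved that it satisfies $\delta_{2t}\le1/2$ with probability at least $0.99$ once $L\ge Ct\log^4L$. Part (i) now follows from Lemma \ref{lem:rip}, \eqref{eq:upper} and Theorem \ref{th:lower}, as in the preceding proof. Part (ii) is Theorem \ref{th:breakdown}(i).
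\end{proof}

\end{document}
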